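# Inferring a Tree from Walks: Sublinear Time for Packed Strings over Small Alphabets, and Hardness of Approximation for Partial Walks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the inference of a smallest edge-colored tree from the colors seen while walking on it. For one walk of length $n$ over $\sigma\ge2$ colors, the best previous running time is $O(n)$. We give a deterministic word RAM algorithm that takes $O(n\log\sigma/\sqrt{\log n})$ time when the string is packed into machine words and $\lceil\log\sigma\rceil\le\sqrt{\log n}$. For partial walks of total length $n$, the problem is known to be NP-complete. We prove that it is NP-hard to approximate within $2^{(\log n)^{1-\varepsilon}}$ for every fixed $0<\varepsilon<1$, even with three colors. We also give a polynomial-time $O(\sqrt{n\log n})$-approximation. The hardness proof answers a question of Nicolas and Böcker on unions of translated sets of integers.

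## 1. Introduction

The inference of a smallest edge-colored graph from a walk goes back to Aslam and Rivest [3], who gave polynomial-time algorithms for linear chains and cycles. Raghavan [15] reduced the time to $O(n\log n)$, and Narisada et al. [13] reduced it to $O(n)$. Maruyama [9] treated trees of unrestricted degree. He gave an algorithm for one walk that takes $O(n\log n)$ time, or $O(n)$ time for a fixed alphabet, and he proved NP-completeness for partial walks. Maruyama and Miyano [11] obtained $O(n)$ time without fixing the alphabet, and NP-completeness with three colors. They also proved MAX SNP-hardness for a single walk on trees of bounded degree [10]. We know of no earlier result that excludes a constant-factor approximation for partial walks.

This paper strengthens both results on trees. A string over a small alphabet occupies far fewer than $n$ machine words, so linear time is not a barrier. For packed strings with $\lceil\log\sigma\rceil\le\sqrt{\log n}$, we construct the smallest tree, also in packed form, in $O(n\log\sigma/\sqrt{\log n})$ time on the word RAM. For a fixed alphabet this is $O(n/\sqrt{\log n})$.

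For partial walks we replace exact hardness by an almost polynomial gap. Unless P = NP, no polynomial-time algorithm achieves ratio $2^{(\log n)^{1-\varepsilon}}$ for any fixed $0<\varepsilon<1$, even with three colors. The reduction starts from quadratic equations over a large field. It expresses each equation by the singularity of a matrix, and makes the size of the tree depend on the size of the image of that matrix.

Section 2 fixes notation. Section 3 treats one walk, and Section 4 gives the lower and upper bounds for partial walks. Section 5 applies the reduction to a problem from protein sequencing. Section 6 lists the techniques we borrow.

## 2. Preliminaries

Logarithms are binary. Trees are undirected, and their edges have colors from an alphabet $\Sigma$. The *size* $|t|$ of a tree $t$ is its number of edges. A *partial walk* is a sequence of successively adjacent vertices, with repetitions allowed. It is a *walk* if it uses every edge. Its *scene* is the string of colors traversed. A tree *realizes* a set $R$ of strings if each of them is the scene of a partial walk. We write $x^R$ for the reverse of $x$.

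A tree is *proper* if edges sharing a vertex have distinct colors. A string is *reduced* if adjacent letters are distinct. Let $\mathcal T$ be the infinite tree whose vertices are the reduced strings, with an edge of color $a$ between $u$ and $ua$. Its root is the empty string. Each vertex has one edge of every color, so a string $x$ determines a partial walk from the root. Let $T(x)$ be the subtree it traverses.

The following lemma is essentially in [9]; compare also Munn [12].

**Lemma 1.** *If a tree realizes $R$, so does a proper tree of no greater size. A proper tree realizing $x$ contains a copy of $T(x)$. The tree $T(x)$ is a smallest tree having a walk with scene $x$.*

*Proof.* Send any vertex $u$ of a tree $t$ to the root of $\mathcal T$, and extend the map by following colors. The image is proper, has at most $|t|$ edges, and realizes every string that $t$ realizes. If $x$ can be read from $u$, the image contains $T(x)$. If $t$ is proper, the map is injective, because simple paths have reduced scenes. □

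For a system $\Phi$ of equations, let $\mathrm{val}(\Phi)$ be the largest fraction that can be satisfied simultaneously. We use one hardness theorem.

**Proposition 1** (Dinur, Fischer, Kindler, Raz and Safra [7]). *For every $0<\beta<1$ there is a constant $d$ for which the following problem is NP-hard. The input is a system $\Phi$ of $m$ polynomial equations of degree at most two, each in at most $d$ variables, over a field of size $q=2^{\Theta((\log m)^\beta)}$. The task is to distinguish $\mathrm{val}(\Phi)=1$ from $\mathrm{val}(\Phi)\le2/q$.*

## 3. Smallest Tree from a Walk

We use the word RAM with $\Theta(\log n)$-bit words. Let $\Sigma=\{0,\dots,\sigma-1\}$ with $\sigma\ge2$, and put $b=\lceil\log\sigma\rceil$. A *packed* string stores its letters in consecutive bit fields, so $O(\log n)$ consecutive bits can be read or written in constant time.

The *tour* of a rooted proper tree is its depth-first traversal, with children taken in increasing order of color. Each letter records a color and a direction. Thus a tour is the balanced-parenthesis encoding of the tree, with colors.

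**Example 1.** For $x=accbbcc$, the tree $T(x)$ has three edges and tour $a_\downarrow b_\downarrow b_\uparrow c_\downarrow c_\uparrow a_\uparrow$.

**Definition.**

**Tree from a Walk**
INSTANCE: A packed string $x\in\Sigma^n$.
PROBLEM: Output the packed tour of a smallest tree having a walk with scene $x$.

**Proposition 2** (Maruyama and Miyano [11]). *A smallest tree for one walk can be found in $O(n)$ time.*

We improve this bound as follows.

**Theorem 1.** *If $\lceil\log\sigma\rceil\le\sqrt{\log n}$, then Tree from a Walk can be solved deterministically on the word RAM in $O(n\log\sigma/\sqrt{\log n})$ time, including all preprocessing.*

Assume that $n$ exceeds a suitable constant, and put
$$h=\lfloor\sqrt{\log n}/b\rfloor\ge1.$$
We aim for $O(n/h)$ time. Call a string *short* if it has $O(h)$ letters of $b+O(1)$ bits each. There are $2^{O(\sqrt{\log n})}$ short strings. Hence any polynomial-time function of a constant number of short strings can be tabulated in $n^{o(1)}$ time.

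**Definition.** The *level* of an edge of $T(x)$ is the depth of its lower endpoint. Choose $j\in\{1,\dots,h\}$ so that at most $n/h$ steps of the walk use edges of level congruent to $j$ modulo $h$. Call these edges *gates*. The root and the lower endpoints of the gates are *portals*.

Assign each edge to the nearest portal at or above its upper endpoint. The edges assigned to a portal $u$ form its *piece* $S_u$, a tree rooted at $u$ of height at most $h$. The gates in $S_u$ lead to the *child portals* of $u$. The *address* of a vertex in $S_u$ is the scene of the path to it from $u$.

There are at most $n/h+1$ portals. In intermediate tours, an extra bit marks the letters belonging to gates.

**Lemma 2.** *In $O(n/h)$ time we can find $j$, the portals, and the following data for every portal $u$:*

1. *its child portals, in lexicographic order of their addresses;*
2. *the tours of $k_u$ distinct subtrees of $S_u$, each containing $u$ and having at most $2h$ edges, which together cover the edges of $S_u$.*

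*Moreover, $\sum_u k_u=O(n/h)$.*

*Proof.* Read $x$ in blocks of $h$ letters. Keep the current vertex, a reduced string, as a packed stack. The *context* of a block consists of the block, the top $2h$ letters of the stack (or the whole stack if it is shorter), and the depth modulo $h$. The context determines the change to the stack and the levels of the steps modulo $h$. One pass counts the occurrences of each context in $O(n/h)$ time. These counts give the number of steps in each residue class, and hence $j$, in $n^{o(1)}$ further time.

In a second pass, cut the walk at block boundaries, after each downward gate step, and before each upward gate step. This produces $O(n/h)$ *fragments*, each inside one piece. For a fragment $f$ in $S_u$, let $S(f)$ consist of its edges and the path from $u$ to its first vertex. It has at most $2h$ edges, and these trees cover $S_u$.

A block removes at most $h$ letters from the stack, and an address has at most $h$ letters. The context therefore determines the fragments of the block, the tours of their trees $S(f)$, and the addresses of the portals entered. Table lookup supplies these in constant time per fragment.

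It remains to recognize when two fragments belong to the same piece. Start with one *visit record* for the root. At a downward gate step, create a child of the current record and store the address of the portal entered. At an upward gate step, return to the parent record. Attach each fragment to the current record of its piece.

Two non-root records represent the same portal exactly when their parents represent the same portal and their addresses agree. We can therefore identify portals from the top down. Given all records of $u$, group their children using an array indexed by addresses, and then clear the entries used. An array indexed by short tours similarly removes duplicates among the trees $S(f)$ of $u$. Every record and fragment is handled a constant number of times. Finally, one global radix sort orders all lists of child portals in $O(n/h)+n^{o(1)}$ time. □

**Lemma 3.** *Put $B=\lfloor\log n/(8(b+3))\rfloor$. After $O(\sqrt n)$ preprocessing, the tours of two subtrees of a piece, both containing its root, can be merged into the tour of their union in $O(1+\ell/B)$ time. Here $\ell$ is their total length.*

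*Proof.* Append end markers, and scan the tours with two heads. In the main state, both heads are at the same vertex.

If the next letters agree, write the letter once and advance both heads, or halt if both are end markers. Otherwise at least one letter points downward. Among the downward letters take the one of smaller color. The subtree it enters is absent from the other tree. Copy that tour through the matching upward letter, using a depth counter bounded by $h$, and return to the main state.

This machine writes the tour of the union. It has $O(h)$ states, and each nonhalting transition consumes at least one letter and writes one letter. For every state and every pair of windows of $B$ letters, tabulate its behavior until it halts or leaves a window. Letters, including end markers, fit in $b+3$ bits, so the table has $O(hn^{1/4})$ entries. Every lookup except the last consumes at least $B$ letters and writes $O(\log n)$ bits. □

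*Proof of Theorem 1.* Apply Lemma 2. For each portal $u$, merge its $k_u$ tours in pairs, round by round, to obtain the tour of $S_u$. The tours are distinct short strings, so $k_u\le2^{O(\sqrt{\log n})}$ and there are $O(\sqrt{\log n})$ rounds. In each round the total length is at most $4hk_u$. By Lemma 3 the time is
$$O\!\left(k_u+\frac{hk_u}{B}\sqrt{\log n}\right)=O(k_u).$$

Now copy the tour of the root piece to the output. After each downward gate letter, recursively insert the tour for the corresponding child portal. The children occur in the order computed in Lemma 2. A table lets us copy $h$ letters at a time, dropping the marks and stopping at a downward gate letter. The tours of all pieces have total length at most $2n$, and there are $O(n/h)$ portals. This step also takes $O(n/h)$ time.

The output is the tour of $T(x)$, which is smallest by Lemma 1. □

## 4. Smallest Tree from Partial Walks

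With several strings, we must also decide where each partial walk begins.

**Example 2.** The strings $abc$ and $dbe$ are realized by a tree with five edges, in which their paths share the edge of color $b$.

**Definition.**

**Tree from Partial Walks**
INSTANCE: A finite set $R$ of nonempty strings of total length $n$.
PROBLEM: Find a tree realizing $R$ whose size is the minimum, $\mathrm{opt}(R)$.

**Proposition 3** ([9, 11]). *Deciding whether $\mathrm{opt}(R)\le K$ is NP-complete, even with three colors.*

### 4.1. Hardness of Approximation

**Theorem 2.** *For every fixed $0<\varepsilon<1$, it is NP-hard to approximate $\mathrm{opt}(R)$ within a factor $2^{(\log n)^{1-\varepsilon}}$, even when $\Sigma=\{0,1,2\}$.*

By Lemma 1, the same holds if the tree must have maximum degree three. Three colors are needed unless P = NP. With two colors every proper tree is an alternating chain, and if the longest $T(x)$ has $\ell$ edges, it suffices to test the chains with $\ell$ or $\ell+1$ edges.

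The proof passes through the following problem.

**Definition.** A *shift system* over an abelian group $G$ has a finite set $I$ of *patterns*, a finite set $C$ of *channels*, positive integer weights $w_c$, and finite, possibly empty, sets $P_{i,c}\subseteq G$. For shifts $s=(s_i)\in G^I$, put
$$U_c(s)=\bigcup_{i\in I}(P_{i,c}+s_i),\qquad \mathrm{cost}(s)=\sum_{c\in C}w_c|U_c(s)|.$$
Its *optimum* is the least cost.

We reduce equations to shift systems over a finite group, these to shift systems over $\mathbb Z$, and these to trees.

Call a system of equations *$d$-partite* if its variables are divided into classes $V_1,\dots,V_d$ and every equation $e$ has the form $f_e(x_{e_1},\dots,x_{e_d})=0$ with $e_j\in V_j$.

**Lemma 4.** *Fix $d\ge2$ and put $N=d+1$. Let $\Phi$ be a $d$-partite system of $m$ equations of degree at most two over a field $F$ of size $q$. In time polynomial in $m$ and $q$, we can construct a shift system over $G=(F^N)^d$ with $mq^N$ patterns and polynomially bounded weights, and a number $K_0$, with these properties.*

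1. *If $\mathrm{val}(\Phi)=1$, the optimum is at most $(d+1)K_0$.*
2. *Let $g\ge1$ and $\theta=(2048d^2g^2)^{-d}$. If the optimum is at most $gK_0$ and $q\theta>8g$, then $\mathrm{val}(\Phi)\ge\theta/4$.*

*Proof.* Discard unused variables, and let $\deg(v)$ be the number of equations listing $v$.

For each equation, write $f_e(a)=\gamma+\sum_j a_j\lambda_j(a)$ with $\gamma\in F$ and affine functions $\lambda_j$. We may assume that some $\lambda_j$ is nonconstant: otherwise add $a_2$ to $\lambda_1$ and subtract $a_1$ from $\lambda_2$. Define the $N\times N$ matrix
$$M_e(a)=\begin{pmatrix}I_d&a\\-\lambda(a)^{\mathsf T}&\gamma\end{pmatrix}=M_{e,0}+\sum_{j=1}^d a_jM_{e,j}.$$
Then $\det M_e(a)=f_e(a)$. The linear map
$$\psi_e:G\to F^N,\qquad \psi_e(z)=\sum_{j=1}^d M_{e,j}z_j$$
is onto. Indeed, the last column of $M_{e,j}$ is the $j$th unit vector, and a nonconstant $\lambda_i$ supplies a column that is a nonzero multiple of the last unit vector.

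There are $\mathcal L=q^{N-1}(q^N-1)/(q-1)$ affine lines in $F^N$. Write $\vec\ell$ for the one-dimensional subspace parallel to a line $\ell$. The patterns are the pairs $(e,k)$ with $k\in F^N$. There are two kinds of channels.

- For each $v\in V_j$ and line $\ell$, a channel $(v,\ell)$ has weight $\deg(v)$. Its set in pattern $(e,k)$ is $\{z\in G:z_j\in\vec\ell\}$ if $e_j=v$ and $k\in\ell$. Otherwise the set is empty.
- For each equation $e$, a channel $e$ has the integer weight $\mathcal Lq^{2-N}$. Its set in pattern $(e,k)$ is $\psi_e^{-1}(M_{e,0}k)$. Its sets in the patterns of other equations are empty.

Consider shifts $s(e,k)=(s_1(e,k),\dots,s_d(e,k))$. For $v\in V_j$, let $n_{v,\ell}$ count the distinct cosets $s_j(e,k)+\vec\ell$ with $e_j=v$ and $k\in\ell$. Let $g_v$ be the average of $n_{v,\ell}$ over all lines. Let $n_e$ count the distinct vectors
$$M_{e,0}k+\psi_e(s(e,k)),\qquad k\in F^N.$$
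The unions in channels $(v,\ell)$ and $e$ have sizes $n_{v,\ell}|G|q^{1-N}$ and $n_e|G|q^{-N}$, respectively. With $K_0=m\mathcal L|G|q^{1-N}$, we get
$$\frac{\mathrm{cost}(s)}{K_0}=\mathbb E_e\Big[\sum_{j=1}^d g_{e_j}+\frac{n_e}{q^{N-1}}\Big].\tag{1}$$

Suppose first that $x$ satisfies $\Phi$, and set $s_j(e,k)=x_{e_j}k$. Every $n_{v,\ell}$ equals one. The vectors counted by $n_e$ form the image of the singular matrix $M_e(x_{e_1},\dots,x_{e_d})$, so $n_e\le q^{N-1}$. This proves the first assertion.

For the second, fix shifts for which (1) is at most $g$. Put $\tau=(32dg)^{-2}$. Then $\theta=(\tau/2)^d$, and $q\theta>8g$ implies $\tau\ge2/q$.

For $v\in V_j$, let $\mu_v$ be the distribution of $(k,s_j(e,k))$, where $k$ is uniform and $e$ is uniform among the equations listing $v$. A *dilation* with *ratio* $a\in F$ is a set
$$\{(k,o+ak):k\in F^N\},\qquad o\in F^N.$$
It is *heavy for $v$* if its $\mu_v$-mass is at least $\tau$. A pair is *explained for $v$* if it lies on a heavy dilation.

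**Claim 1.** *At most $2/\tau$ dilations are heavy for $v$.*

*Proof.* Distinct dilations share at most one pair, and a pair has mass at most $q^{-N}$. Suppose that $t=\lfloor2/\tau\rfloor+1\le3/\tau$ dilations are heavy. Since $N\ge3$ and $\tau\ge2/q$, their union has mass at least
$$t\tau-\frac{t^2}{2q^N}>2-\frac{9}{2\tau^2q^N}\ge2-\frac9{8q}>1,$$
which is impossible.

**Claim 2.** *The mass $\alpha_v$ of unexplained pairs is at most $\tau^{1/4}\sqrt{2g_v}$.*

*Proof.* Let $\nu$ be the restriction of $\mu_v$ to unexplained pairs, without normalization. Every dilation has $\nu$-mass at most $\tau$. Call $(k,z)$ and $(k',z')$ *adjacent* if $k\ne k'$ and $z-z'$ is a scalar multiple of $k-k'$. Let $\eta$ be the $(\nu\times\nu)$-mass of adjacency.

Choose a uniform line $\ell$. Draw two independent samples $(k,z),(k',z')$ from $\mu_v$, each conditioned on its first component lying in $\ell$. Let $\alpha_\ell$ be the conditional mass of unexplained pairs, so that $\mathbb E_\ell\alpha_\ell=\alpha_v$. By two applications of Cauchy–Schwarz, the probability that both samples are unexplained and $z-z'\in\vec\ell$ is at least
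$$\mathbb E_\ell[\alpha_\ell^2/n_{v,\ell}]\ge\alpha_v^2/g_v.$$
We have $k=k'$ with probability $1/q$. Otherwise $(k,k')$ is uniform among distinct pairs. Hence
$$\frac{\alpha_v^2}{g_v}\le\frac1q+\frac{1-1/q}{1-q^{-N}}\,\eta\le\frac1q+\eta.\tag{2}$$

Again by Cauchy–Schwarz, $\eta^2$ is at most the $\nu^3$-mass of triples in which $(k'',z'')$ is adjacent to both $(k,z)$ and $(k',z')$. Triples with $k=k'$ contribute at most $q^{-N}$. Fix the first two pairs with $k\ne k'$. A common neighbor satisfies
$$z-z''=a(k-k''),\qquad z''-z'=a'(k''-k')$$
for some scalars $a,a'$. Adding gives
$$z-z'=a'(k-k')+(a-a')(k-k'').$$
If $a=a'$, the neighbor lies on the unique dilation through the first two pairs. Such neighbors have mass at most $\tau$. If $a\ne a'$, then $k''\in k+\mathrm{span}(z-z',k-k')$. Such neighbors have mass at most $q^{2-N}\le1/q$.

Thus $\eta^2\le\tau+2/q\le2\tau$. Now (2) gives $\alpha_v^2/g_v\le\tau/2+\sqrt{2\tau}\le2\sqrt\tau$, proving the claim.

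Call a pattern $(e,k)$ *bad* if, for some $j$, the pair $(k,s_j(e,k))$ is unexplained for $e_j$. By Claim 2, Cauchy–Schwarz and (1), the fraction of bad patterns is at most
$$\mathbb E_e\sum_j\alpha_{e_j}\le\tau^{1/4}\sqrt{2dg}=\frac14.$$
So at most half of the equations have more than half of their patterns bad. By (1), at most a quarter have $n_e>4gq^{N-1}$. Consider an equation $e$ of neither kind. At least a quarter of all equations qualify.

By Claim 1, there are at most $1/\theta$ ways to choose a heavy dilation for each of $e_1,\dots,e_d$. For one such choice, with parameters $(a_j,o_j)$, at least $\theta q^N/2$ values of $k$ satisfy $s_j(e,k)=o_j+a_jk$ for all $j$. For these values,
$$M_{e,0}k+\psi_e(s(e,k))=M_e(a)k+\psi_e(o_1,\dots,o_d).$$
If $M_e(a)$ were invertible, we would have $n_e\ge\theta q^N/2>4gq^{N-1}$. Hence $f_e(a)=0$.

Independently assign to each variable the ratio of a uniformly chosen heavy dilation, or zero if it has none. Each qualifying equation holds with probability at least $\theta$. Therefore $\mathrm{val}(\Phi)\ge\theta/4$. □

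**Lemma 5.** *Let a shift system over $\mathbb Z_p^r$ have optimum $K$. Put $L=(2r^2p)^r$ and $J=\lfloor\log|I|\rfloor+1$. In time polynomial in its size and $L$, we can construct a shift system over $\mathbb Z$ with the same patterns, channels and weights, and with all sets in $[0,L)$, such that:*

1. *some shifts in $[0,L)$ have cost at most $3r^rK$;*
2. *all integer shifts have cost at least $r^rK/J$.*

*Proof.* Put $Q=2r^2p$. For an integer vector $a$, let $\iota(a)=\sum_{j=1}^r a_jQ^{j-1}$. Define
$$P'_{i,c}=\{\iota(a):a\in[0,rp)^r,\ a\bmod p\in P_{i,c}\}.$$
Write $U'_c$ for the unions in the new system.

Represent optimal shifts $s_i$ by vectors in $[0,p)^r$, and use the integer shifts $\iota(s_i)$. Every element of $U'_c$ is $\iota(a)$ for some $a\in[0,(r+1)p)^r$ with $a\bmod p\in U_c(s)$. Thus $|U'_c|\le(r+1)^r|U_c(s)|\le3r^r|U_c(s)|$.

Conversely, fix integer shifts $s'_i$. For $\rho\in[0,L)$, let $D_\rho(z)$ be the vector of base-$Q$ digits of $(z+\rho)\bmod L$. Put $\phi_\rho(z)=D_\rho(z)\bmod p$. Call $\rho$ *good for $i$* if every digit of $D_\rho(s'_i)$ is at most $Q-rp$. A uniform $\rho$ is good for $i$ with probability at least $1-r\cdot rp/Q=1/2$. Since $|I|2^{-J}<1$, some list of $J$ offsets contains a good offset for every pattern.

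If $\rho$ is good for $i$, no carries occur:
$$D_\rho(s'_i+\iota(a))=D_\rho(s'_i)+a\qquad(a\in[0,rp)^r).$$
Every element of $P_{i,c}+\phi_\rho(s'_i)$ then has at least $r^r$ preimages in $U'_c$ under $\phi_\rho$. For fixed $\rho$ and $c$, at most $|U'_c|/r^r$ group elements have that many preimages.

Set $s_i=\phi_\rho(s'_i)$, using an offset from the list that is good for $i$. Then $|U_c(s)|\le J|U'_c|/r^r$ for every $c$. Multiplying by the weights and summing proves the second assertion. □

**Lemma 6.** *Consider a shift system over $\mathbb Z$ whose sets lie in $[0,L)$ and are not all empty. Put $W=\sum_cw_c$ and $\Lambda=16(L+W)$. In time polynomial in $|I|$, $L$ and $W$, we can construct a set $R$ of strings over $\{0,1,2\}$ such that:*

1. *$\mathrm{opt}(R)\le2\Lambda\,\mathrm{cost}(s)$ for all shifts $s$ in $[0,L)$;*
2. *$\mathrm{opt}(R)\ge\Lambda K/4$, where $K$ is the optimum of the system.*

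*Proof.* Let $\kappa=\lceil\log(\Lambda W)\rceil$. Since $\Lambda\ge32$ and $W\le\Lambda/16$, we have $4\kappa\le\Lambda$. Take a binary de Bruijn sequence of order $\kappa$. It has length at least $\Lambda W$, and its substrings of length $\kappa$ are distinct.

Choose disjoint segments $\beta_c$ of this sequence, of lengths $\Lambda w_c-1$. Define strings $y_c$ of lengths $\Lambda w_c$ by
$$y_c[1]=2,\qquad y_c[j+1]\equiv y_c[j]+1+\beta_c[j]\pmod3.$$
They are reduced. Any $\kappa+1$ consecutive letters of one of them determine $\kappa$ bits of the sequence, and hence determine both $c$ and their position in $y_c$.

Let $R$ consist of the concatenations
$$x_i=\prod_{z=0}^{L-1}\Big[\Big(\prod_{c:\,z\in P_{i,c}}y_cy_c^R\Big)\,01\Big],\qquad i\in I.$$

Given shifts in $[0,L)$, take a chain with scene $(01)^{2L}$. Let $v_z$ be its vertex after $(01)^z$. For every $c$ and $z\in U_c(s)$, attach at $v_z$ a new path with scene $y_c$. The string $x_i$ can be read from $v_{s_i}$. The tree has $4L+\Lambda\,\mathrm{cost}(s)\le2\Lambda\,\mathrm{cost}(s)$ edges.

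Conversely, let $t$ be an optimal proper tree. Reading $01$ defines a partial injection on its vertices. This injection has no cycles, because $(01)^j$ is reduced. Hence there is an integer-valued function $\pi$ on the vertices that increases by one whenever $01$ is read.

Let $Z_c$ be the set of vertices from which $y_c$ can be read. If $x_i$ is read from $u_i$, set $s_i=\pi(u_i)$. In a proper tree, reading $y_cy_c^R$ returns to the starting vertex. Therefore $U_c(s)\subseteq\pi(Z_c)$, and
$$K\le\sum_cw_c|Z_c|.\tag{3}$$

Root $t$ arbitrarily. For $v\in Z_c$, reading $y_c$ from $v$ traces a simple path, which first ascends and then descends. Of its subpaths with $\kappa+1$ edges, at least $\Lambda w_c-2\kappa\ge\Lambda w_c/2$ run entirely upward or entirely downward. Charge each of these to its lowest edge.

The charged edge and the direction determine the subpath. Its scene determines $c$ and the position in $y_c$, and properness then determines $v$. So each edge is charged at most twice. With (3), this gives
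$$|t|\ge\frac\Lambda4\sum_cw_c|Z_c|\ge\frac{\Lambda K}4.\qquad\square$$

*Proof of Theorem 2.* Apply Proposition 1 with $\beta=1-\varepsilon/2$, and assume $d\ge2$. Add dummy variables so that every equation lists exactly $d$ distinct variables. Under a random division of the variables into $d$ classes, an equation meets every class with probability $d!/d^d\ge3^{-d}$. The method of conditional expectations finds a division for which at least this fraction of the equations meet every class. Keep only those equations. The resulting $d$-partite system has value one in the first case of Proposition 1, and value at most $2\cdot3^d/q$ in the second.

Apply Lemma 4. In the first case the optimum is at most $(d+1)K_0$. In the second case write it as $gK_0$, where $g\ge1$ by (1). Then $q\theta\le\max(8g,\,8\cdot3^d)$, so
$$g=\Omega(q^{1/(2d+1)}).$$

The additive group $G$ is $\mathbb Z_p^r$, where $p$ is the characteristic of $F$ and $r=Nd\log_pq=O(\log q)$. In Lemma 5 we therefore have
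$$L=q^{Nd}(2r^2)^r=2^{O(\log q\,\log\log q)}=m^{o(1)},\qquad J=O(\log m).$$
Thus Lemmas 5 and 6 produce, in polynomial time, a set $R$ of total length $n\le m^{O(1)}$. In the two cases, respectively,
$$\mathrm{opt}(R)\le6(d+1)\Lambda r^rK_0
\qquad\text{and}\qquad
\mathrm{opt}(R)=\Omega\!\left(\frac{q^{1/(2d+1)}}{\log m}\,\Lambda r^rK_0\right).$$
The ratio is $2^{\Omega((\log m)^\beta)}$, which exceeds $2^{(\log n)^{1-\varepsilon}}$ for large $m$. □

### 4.2. An Approximation Algorithm

**Theorem 3.** *Over any alphabet, Tree from Partial Walks has a deterministic polynomial-time $O(\sqrt{n\log n})$-approximation algorithm.*

*Proof.* For a vertex $v$ of $T(x)$, let $A(x,v)$ be the set of scenes of the nonempty simple paths in $T(x)$ starting at $v$. Choose a vertex $v_x$ for each $x\in R$. The union of the sets $A(x,v_x)$, together with the empty string, is prefix-closed. It spans a subtree of $\mathcal T$ that realizes $R$ and has $|\bigcup_xA(x,v_x)|$ edges.

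Some choice gives size $O(\mathrm{opt}(R)\log n)$. To see this, take an optimal proper tree and fix a copy of each $T(x)$ in it. Repeatedly delete a centroid from every remaining component. There are $O(\log n)$ rounds, and the components in one round are disjoint.

Let $v_x$ be the first vertex deleted from the copy of $T(x)$. Just before this deletion, the copy lies in the component whose centroid is $v_x$. Each string in $A(x,v_x)$ is thus the scene of a simple path from that centroid within its component. A component supplies at most as many such strings as it has edges. Summing over the components proves the bound.

Put $\Delta=\sqrt{n/\log n}$. For the strings with $|T(x)|\le\Delta$, solve the linear program
$$\text{minimize }\sum_wz_w\quad\text{subject to}\quad\sum_vy_{x,v}=1,\quad y_{x,v}\ge0,\quad z_w\ge y_{x,v}\ \ (w\in A(x,v)).$$
It has polynomial size and value $O(\mathrm{opt}(R)\log n)$. For each of these strings, choose $v_x$ with $y_{x,v_x}\ge1/(\Delta+1)$. Every $w$ in the resulting union has $z_w\ge1/(\Delta+1)$, so the union has size $O(\Delta\,\mathrm{opt}(R)\log n)$.

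At most $n/\Delta$ strings remain. Choose their roots arbitrarily. Each adds at most $|T(x)|\le\mathrm{opt}(R)$ edges. The ratio is $O(\Delta\log n+n/\Delta)=O(\sqrt{n\log n})$. □

## 5. Toward Protein Sequencing

Motivated by the alignment of mass spectra, Nicolas and Böcker [14] defined *Minimum Soapy Union*: given finite nonempty sets $X_i\subseteq\mathbb Z$, choose integers $t_i$ minimizing $|\bigcup_i(X_i+t_i)|$. This is a shift system with one channel. They proved APX-hardness and asked whether a constant ratio is achievable in polynomial or pseudo-polynomial time. The answer is negative unless P = NP.

**Corollary 1.** *For every fixed $0<\varepsilon<1$, Minimum Soapy Union is NP-hard to approximate within $2^{(\log n)^{1-\varepsilon}}$, where $n$ is the input length with integers written in unary.*

*Proof.* Take the system over $\mathbb Z$ from the proof of Theorem 2. Put $W=\sum_cw_c$ and $H=2|C|$. Choose a set of $HW$ polynomially bounded positive integers in which every nonzero difference occurs at most once; see [14, Lemma 4]. Partition it into sets $\Gamma_c$ of sizes $Hw_c$, and put
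$$X_i=\{L\gamma+z:c\in C,\ \gamma\in\Gamma_c,\ z\in P_{i,c}\}.$$
For any shifts $s$, taking $t_i=s_i$ gives a union of size at most $H\,\mathrm{cost}(s)$.

Conversely, write $t_i=L\xi_i+s_i$ with $0\le s_i<L$. For each $c$ and $u\in U_c(s)\subseteq[0,2L)$, choose a pattern $i$ with $u\in P_{i,c}+s_i$. The union contains $L(\Gamma_c+\xi_i)+u$.

For fixed $u$, the chosen sets $\Gamma_c+\xi_i$ of two different channels share at most one element. Each therefore has at least $Hw_c-|C|\ge Hw_c/2$ elements belonging to no other. The map $(y,u)\mapsto Ly+u$ is at most two-to-one on $\mathbb Z\times[0,2L)$. Hence the union has size at least $H\,\mathrm{cost}(s)/4$. The gap is preserved up to a factor of four, and the instance has polynomial size. □

Two gaps remain for tree inference. Theorem 1 is a factor $\sqrt{\log n}$ above the time needed to read the packed input. Theorems 2 and 3 leave open whether partial walks admit an $n^{o(1)}$-approximation.

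## 6. Acknowledgment

Section 3 builds on the normal form of [9]. It uses table lookup [2], Baker's shifting technique [4], and packed merging as in Albers and Hagerup [1]. The balance at $\sqrt{\log n}$ bits appears in Chan and Pătraşcu [6].

Dinur and Safra [8] earlier decoded short lists against low-error PCPs to prove hardness of minimization. The common-neighbor argument in Claim 2 follows an idea of Raz and Safra [16]. Representing a polynomial by a determinant goes back to Valiant [17]. The choice of roots in Theorem 3 is an instance of Red-Blue Set Cover [5], treated by standard threshold rounding. The use of sets with distinct differences in Corollary 1 follows [14].
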